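\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\olin}{o^{\mathrm{lin}}}
\newcommand{\oran}{o^{\mathrm{ran}}}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Decoding Delay of Rateless Erasure Codes over Alphabets With and Without a Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver of random linear network coding over a large field of size $q$ needs about $1/q$ packets beyond the generation size $K$, on average. This work asks whether the field is responsible for that performance. We consider codes that need not be linear, with zero-error decoding, a fixed alphabet size $q$, a fixed erasure probability in $(0,1)$, and $K\to\infty$. The main result concerns codes for which the mean number of messages consistent with $K$ received packets is asymptotically minimal, as it is for every pairwise independent fountain code. If $q$ is not a prime power, the number of wrong candidates under any such code is asymptotically Poisson. The limiting reception overhead then exceeds $1-1/e$, however large $q$ is. The proof extracts a matroid from the code and applies the growth rate theorem for matroids. Two further results hold for all codes. For every $q$, the limiting overhead is at least $1/(q-1)$, which separates stop feedback from full feedback on the erasure channel. For all sufficiently large $q$, the least limiting overhead is at least $\sum_{i\geq1}1/(q^i-1)$, with equality if and only if $q$ is a prime power.
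\end{abstract}

\begin{IEEEkeywords}
Network coding, rateless coding, decoding delay, stop feedback, universal hashing, matroids.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Fountain coding \cite{Byers02} and random linear network coding (RLNC) \cite{Ho06} allow a transmitter to serve many receivers without knowing which packets each of them has lost. The transmitter keeps sending combinations of a generation of $K$ source packets, and each receiver listens until it can reconstruct the generation. With erasure probability $\varepsilon$, the average decoding delay of a receiver is $(K+\bar o)/(1-\varepsilon)$, where the \emph{reception overhead} $\bar o$ is the average number of packets that it collects in excess of $K$.

The dependence of this delay on the field size $q$ was studied by Lucani \textit{et al.} \cite{Lucani12}. Chatzigeorgiou and Tassi \cite{CT17} sharpened their bounds to $\bar o<q/(q-1)^2$, for both non-systematic and systematic RLNC. In the non-systematic case the overhead is $\sum_{i=1}^K1/(q^i-1)$, which increases with $K$ to
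\begin{equation}
\olin_q=\sum_{i\geq1}\frac{1}{q^i-1}.
\label{eq:olin}
\end{equation}
Gross \textit{et al.} \cite{Gross26} and Kong \textit{et al.} \cite{Kong26} recently proved that independently drawn coefficient vectors reach full rank fastest, on average, when they are uniform on the nonzero vectors. These results compare linear codes with each other.

Nonlinear codes have been considered in the study of stop feedback \cite{PPV11}, where the average blocklength of a zero-error code is the same quantity as the average decoding delay. For the binary erasure channel, Devassy \textit{et al.} \cite{Devassy16} analyzed both RLNC and the code with independent uniform symbols, and Yang and Wesel \cite{Yang23} analyzed systematic transmission. The converse used in both works is the one for full feedback, a setting that is now solved exactly on this channel \cite{Devassy16,Yavas26}. It gives only $\bar o\geq0$, and both works leave the resulting gap open.

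The existing analyses therefore do not say what the best code achieves, or why RLNC performs so well. A large alphabet is not enough, because the code with independent uniform symbols has limiting overhead greater than $1-1/e$ for every $q$. That code and RLNC have identical statistics on pairs of messages. The difference between them is that, under RLNC, wrong candidates survive rarely and in large groups. One might expect a careful nonlinear design to reproduce this effect over any alphabet. This paper shows that there is an arithmetic obstruction. For fixed $q$ and $\varepsilon\in(0,1)$, zero-error decoding and $K\to\infty$, its contributions are the following:
\begin{itemize}
\item Suppose that $q$ is not a prime power and that the mean number of wrong candidates after $K$ receptions is asymptotically minimal. Then that number is asymptotically Poisson (Theorem~\ref{thm:poisson}). In particular, over such an alphabet, every fountain code drawn from a universal hash family has the same delay as the code with independent symbols, up to $o(1)$.
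\item For every $q\geq2$, every code has overhead at least $1/(q-1)-o(1)$ (Theorem~\ref{thm:all}). Thus the upper bound of \cite{CT17} is asymptotically within a factor $q/(q-1)$ of the best overhead of any code. For $q=2$, the interval known to contain the optimal limit shrinks from $[0,1.333]$ to $[1,1.333]$.
\item For all sufficiently large $q$, and with no restriction on the code, the optimal limiting overhead equals \eqref{eq:olin} when $q$ is a prime power and is strictly greater otherwise (Theorem~\ref{thm:large}).
\end{itemize}

Theorem~\ref{thm:poisson} is also a statement about concatenations of independent functions from a universal family \cite{CW79}. It contrasts with the behavior of a single universal hash function, whose bucket sizes can be far from those of a random function \cite{Alon99}. The proofs use two external structure theorems, due to Geelen, Kung and Whittle \cite{GKW09} and to Buekenhout \cite{Bue69}. Matroids were attached to nonlinear codes with exactly regular projections by Simonis and Ashikhmin \cite{SA98}; no such regularity is assumed here. Obtaining a geometry by counting configurations is an idea familiar from work on Elekes--Szab\'o problems \cite{BB21}.

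Section~\ref{sec:system} presents the model and a limiting description of an arbitrary code. Section~\ref{sec:poisson} treats codes with minimal mean list size, and Section~\ref{sec:general} treats unrestricted codes. Section~\ref{sec:numerical} gives numerical values and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:system}

Fix an integer $q\geq2$ and let $[q]=\{1,\dots,q\}$. A packet is one symbol of $[q]$, and the message is uniform on $[q]^K$. (A packet made of several field elements counts as one symbol of a larger alphabet.) A \emph{code} is any sequence of maps $f_1,f_2,\ldots:[q]^K\to[q]$. The maps may be random, provided that they are known to the receiver and independent of the message and the erasures. At time step $t$ the transmitter sends the value of $f_t$ on the message. Packets are erased independently with a fixed probability $\varepsilon\in(0,1)$.

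The \emph{list} of a receiver is the set of messages consistent with the packets that it has received. It decodes when the list has one element. Let $N_s$ be the size of the list after $K+s$ receptions. For given received positions there are at most $q^{K+s}$ possible lists, and so
\begin{equation}
\Pr(N_s=1)\leq\E[1/N_s]\leq q^{s}.
\label{eq:kraft}
\end{equation}

\begin{definition}
The average decoding delay $\bar d$ is the expected number of time steps until decoding. It equals $(K+\bar o)/(1-\varepsilon)$, where
\begin{equation}
\bar o=\sum_{s\geq0}\Pr(N_s>1)-\sum_{-K\leq s<0}\Pr(N_s=1)
\label{eq:overhead}
\end{equation}
is the reception overhead. The optimal limiting overhead is $o_q^*=\liminf_{K\to\infty}\inf\bar o$, where the infimum is over all codes.
\end{definition}

\begin{definition}
\label{def:minimal}
A sequence of codes with $K\to\infty$ has minimal mean list size if $\limsup\E[N_0-1]\leq1$. A universal fountain code is one whose maps are independent and identically distributed, with $\Pr(f_1(x)=f_1(y))\leq1/q$ for all $x\neq y$.
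\end{definition}

We shall see that $\liminf\E[N_0-1]\geq1$ for every sequence of codes, which explains the first name. A universal fountain code satisfies $\E[N_s-1]\leq q^{-s}$ and therefore has minimal mean list size. RLNC is an example. Another is the code with independent uniform symbols, whose overhead tends to
\begin{equation}
\oran_q=\sum_{s\geq0}\bigl(1-e^{-q^{-s}}\bigr)-\sum_{s\geq1}e^{-q^{s}}>1-\frac1e .
\label{eq:oran}
\end{equation}
This constant also appears in the classical analysis of the depth of a random trie \cite{Knuth98}.

Near the decoding threshold, any code can be described by the following finite objects.

\begin{definition}
A splitting model is a finite set $S$ with a probability distribution $\mu$ on maps $f:S\to[q]$. Subsets of $S$ inherit $\mu$ by restriction. Write $c(x,y)=\mu\{f:f(x)=f(y)\}$. The model is admissible if $c(x,y)\geq1/q$ for all $x\neq y$. A step draws $f$ from $\mu$, splits $S$ into the $q$ possibly empty parts $S_b=f^{-1}(b)$, and moves to $S_b$ with probability $|S_b|/|S|$.
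\end{definition}

Repeated steps follow the list of a uniformly chosen point under independent maps. Let $\Phi(S)$ be the sum, over $x\in S$, of the expected number of independent maps needed to separate $x$ from all other points of $S$. Then $\Phi(S)=0$ for $|S|\leq1$, and otherwise
\begin{equation}
\Phi(S)=|S|+\E\sum_b\Phi(S_b).
\label{eq:recursion}
\end{equation}
We add one absorbing state of infinite size, in which $\Phi(S)/|S|$ is taken to be infinite.

\begin{lemma}
\label{lem:limit}
Every sequence of codes with $K\to\infty$ has a subsequence for which there is a Markov chain $(S^s)_{s\in\mathbb Z}$, moving by steps, such that:
\begin{enumerate}[(i)]
\item $N_s$ converges in distribution to $|S^s|$ on $\{1,2,\dots,\infty\}$, for every $s$;
\item $\E[1/|S^s|]\leq q^s$;
\item almost surely, every finite $S^s$ is admissible;
\item $\liminf\bar o\geq o_\infty$, where
\[
o_\infty=\sum_{s\geq0}\Pr(|S^s|>1)-\sum_{s<0}\Pr(|S^s|=1)=\lim_{J\to\infty}\left(\E\frac{\Phi(S^{-J})}{|S^{-J}|}-J\right).
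\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $T_s+1$ be the time of reception number $K+s+1$. Given $T_s$, the first $K+s$ receptions occupy a uniform subset of $\{1,\dots,T_s\}$. The variables $T_s+1$ and $T_0+1$ are sums of $K+s+1$ and $K+1$ independent geometric variables. By the local limit theorem, their total variation distance tends to zero. Also, $T_0-K\to\infty$ in probability. Up to a vanishing total variation error, $N_s$ is therefore the size of the list obtained by ordering $f_1,\dots,f_{T_0}$ at random and using the first $K+s$ maps.

Equip this list with the empirical distribution of the unused maps. The message is uniform on the list, and the next map has exactly this distribution. Removing that map changes the distribution by $o(1)$ in probability. Hence successive lists are related by a step, up to a vanishing error.

Label each list in lexicographic order. The models of a given size then form a simplex, and the infinite state is the one-point compactification of the union of these simplices. The probability that $R$ steps lead from size $N$ to size at most $n$ is at most
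\begin{equation}
nq^R/N.
\label{eq:nojump}
\end{equation}
The step is thus a weakly continuous kernel, also at the infinite state. A diagonal subsequence gives limit laws for all $s$, related by this kernel, and hence the chain. This proves (i), and (ii) follows from \eqref{eq:kraft}.

For (iii), fix $\theta\in(0,1)$, $n$ and $C$, and follow a uniform point $x$ of $S^{s-R}$ for $R$ steps. Consider the event that $|S^s|\leq n$ and that some $y\in S^s$ has $c(x,y)\leq(1-\theta)/q$. We use \eqref{eq:nojump} when $|S^{s-R}|>Cq^R$ and the union bound otherwise, and find that the event has probability at most $n/C+C(1-\theta)^R$. Let $R\to\infty$ and then $C\to\infty$. Since $x$ is uniform on $S^s$, property (iii) follows.

Finally, apply Fatou's lemma to the first sum in \eqref{eq:overhead}, and dominated convergence with \eqref{eq:kraft} to the second. The two expressions in (iv) agree because $\sum_{s\geq-J}\Pr(|S^s|>1)=\E[\Phi(S^{-J})/|S^{-J}|]$.
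\end{IEEEproof}

\section{Codes with Minimal Mean List Size}
\label{sec:poisson}

Under RLNC, a set of messages of affine rank $\rho$ takes a uniformly chosen packet value with probability $q^{-\rho}$. We first ask which rank functions can behave in this way when no field is present. Let $\mathcal M_q$ be the class of matroids whose ground set carries a random subset $F$ with
\begin{equation}
\Pr(T\subseteq F)=q^{-\rho(T)}\quad\text{for all }T,
\label{eq:realize}
\end{equation}
where $\rho$ is the rank function. Standard facts about matroids can be found in \cite{Oxley11}.

\begin{lemma}
\label{lem:matroid}
If $q$ is not a prime power, there is a constant $C_q$ such that every simple matroid of rank $n$ in $\mathcal M_q$ has at most $C_qn^2$ elements.
\end{lemma}
\begin{IEEEproof}
The class is closed under deletion, by restricting $F$. It is closed under contraction of an element $x$, by conditioning on $x\in F$. The growth rate theorem \cite{GKW09} implies that a minor-closed class has one of three properties: its simple members of rank $n$ have $O(n^2)$ elements; it contains all matroids representable over some finite field $\mathbb F_h$; or it contains all simple matroids of rank two. We exclude the last two.

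By inclusion--exclusion, a member of rank $n$ has
\[
0\leq\Pr(F=\emptyset)=\sum_T(-1)^{|T|}q^{-\rho(T)}=q^{-n}P(q),
\]
where $P$ is its characteristic polynomial. For the line with $q+2$ points, $P(q)=-(q-1)<0$. For the projective geometry of rank $n$ over $\mathbb F_h$, $P(q)=\prod_{i=0}^{n-1}(q-h^i)$. As $q$ is not a power of $h$, we can choose $n$ with $h^{n-2}<q<h^{n-1}$, and this product is then negative.
\end{IEEEproof}

\begin{proposition}
\label{pro:poisson}
Suppose that $q$ is not a prime power. Consider a sequence of integers $t\to\infty$ and splitting models $X$ of size $M$, with $M/q^t\to\lambda\in(0,\infty)$ and $c(x,y)=1/q$ for all $x\neq y$. Then the size of the list after $t$ steps, minus one, converges in distribution to a Poisson variable of mean $\lambda$.
\end{proposition}
\begin{IEEEproof}
Let $F=f^{-1}(b)$, where $f$ is drawn from $\mu$ and $b$ is an independent uniform symbol. Put $a(T)=\Pr(T\subseteq F)$, identifying a sequence with its set of terms. Single points have $a=1/q$ and pairs have $a=1/q^2$. The factorial moment of order $k-1$ of the variable in question is $(q^t/M)\sum_Ta(T)^t$, where $T$ runs over sequences of $k$ distinct points. By the method of moments, it suffices to show that
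\begin{equation}
\sum_Ta(T)^t\to\lambda^k\quad\text{for every fixed }k.
\label{eq:moments}
\end{equation}
Implied constants in this proof may depend on $q$, on $\lambda$ and on the lengths of the sequences considered.

\emph{Step 1: few points depend on a given set.}
The variables $1\{z\in F\}-1/q$, for $z\in X$, are orthogonal and have norm at most one. Bessel's inequality, applied to $1\{A\subseteq F\}$, gives
\begin{equation}
\sum_{z\in X}\bigl(a(A\cup z)-a(A)/q\bigr)^2\leq1\quad\text{for every }A\subseteq X.
\label{eq:bessel}
\end{equation}
Say that $z$ is \emph{tied} to $A$ if $|a(A\cup z)-a(A)/q|>t^{-2}$. At most $t^4$ points are tied to any set. Call a sequence \emph{free} if none of its terms is tied to the set of its predecessors. All but $O(t^4M^{r-1})$ sequences $B$ of length $r$ are free, and these have $a(B)=q^{-r}+O(t^{-2})$. Free sequences therefore contribute $\lambda^k+o(1)$ to \eqref{eq:moments}.

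\emph{Step 2: reduction to a claim.}
We shall prove the following.

\emph{Claim.} For every $r\geq0$ and every sequence $\delta_t\to0$, only a vanishing fraction of the sequences $B\in X^r$ admit a point $z\notin B$ with $a(B\cup z)\geq q^{-r}-\delta_t$.

To deduce \eqref{eq:moments}, scan a sequence $T$ that is not free, and keep each term that is not tied to the set of terms already kept. The result is a free sequence $B$ of length $r<k$, and each $B$ arises from $O(t^{4k})$ sequences $T$. Those with $a(T)\leq q^{-r}(1-t^{-1/2})$ contribute $O(M^rt^{4k}q^{-rt}e^{-\sqrt t})=o(1)$. In the others, each discarded term $z$ has $a(B\cup z)>q^{-r}(1-t^{-1/2})$. By \eqref{eq:bessel} there are $O(1)$ such points for a given $B$, and by the claim there are $o(M^r)$ possible $B$. Since $a(T)^t\leq a(B)^t=O(q^{-rt})$, these sequences also contribute $o(1)$.

\emph{Step 3: consequences of a failure of the claim.}
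The claim holds for $r\leq1$, by the values of $a$ on points and pairs. Suppose that it fails, and take the least $r$ for which it does. We show that, along a subsequence and possibly after changing $r$, there are $r\geq3$, $\eta>0$, a set $\mathcal B$ of at least $\eta M^r$ sequences in $X^r$, and points $z(B)$ for $B\in\mathcal B$, such that:
\begin{enumerate}[(P1)]
\item $a(B\cup z(B))\geq a(B)-o(1)$, uniformly on $\mathcal B$;
\item given $z(B)$ and all terms of $B$ except the $i$th, there are at most $t^4$ possibilities for the $i$th term.
\end{enumerate}

Suppose first that $r\geq3$. Take the free sequences $B$ that admit a point as in the claim, and choose one such point $z(B)$ for each. This gives (P1). If a term $x$ of $B$ is not tied to $A=(B\setminus x)\cup z(B)$, then $a(A)\geq q^{-(r-1)}-o(1)$. By the minimality of $r$, this happens for a vanishing fraction of the $B$. Discarding them gives (P2).

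Suppose now that $r=2$. Call a set of three points a triangle if its value of $a$ is at least $q^{-2}-\delta_t$. Along a subsequence, the number of triangles is at least a constant times $M^2$. By \eqref{eq:bessel}, each pair lies in $O(1)$ of them. By the Cauchy--Schwarz inequality, the number of tuples $(x,y,u,v,w)$ for which $\{x,y,u\}$ and $\{u,v,w\}$ are triangles is at least a constant times $M^3$. Any three of $x,y,v,w$ determine such a tuple up to $O(1)$ choices. A positive fraction of the free sequences $B=(x,y,v)$ therefore extend to one, and we put $z(B)=w$. This gives (P2) with $r=3$. Outside an event of probability $o(1)$, the inclusion $x,y\in F$ implies $u\in F$, and $u,v\in F$ implies $w\in F$. This gives (P1).

\emph{Step 4: construction of a matroid with too many elements.}
Fix $n$ so large that $\frac\eta2\binom nr>C_qn^2$, and draw $x_1,\dots,x_n$ independently and uniformly from $X$. Let $W$ consist of these points and the points $z(x_I)$, where $I$ runs over the increasing $r$-tuples of indices with $x_I\in\mathcal B$. With probability at least $\eta/2$ there are at least $\frac\eta2\binom nr$ such $I$.

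If $I\neq I'$, choose $i\in I'\setminus I$ and fix all the draws except $x_i$. By (P2), the equality $z(x_I)=z(x_{I'})$ has probability at most $t^4/M$. Moreover, $(x_1,\dots,x_n)$ is free with probability $1-o(1)$. Using (P1), we obtain at least a constant times $M^n$ different sets $W$, of bounded size, such that
\begin{equation}
|W|>C_qn^2\qquad\text{and}\qquad a(W)\geq q^{-n}-o(1).
\label{eq:W}
\end{equation}

Only $M^{n-1}t^{O(1)}=o(M^n)$ sets of bounded size have an ordering in which fewer than $n$ terms are untied to their predecessors. We can therefore choose $W$, satisfying \eqref{eq:W}, so that \emph{every} ordering has at least $n$ untied terms. Pass to a subsequence along which $|W|$ is constant and, for some labeling of $W$, the law of $F\cap W$ converges. From now on, $a$ refers to the limit law.

Add the points of $W$ one at a time, in any order. At least $n$ of the additions multiply $a$ by exactly $1/q$, none increases it, and the final value is at least $q^{-n}$. Hence exactly $n$ additions multiply $a$ by $1/q$, and all the others leave it unchanged. The function $\rho(T)=-\log_qa(T)$ thus vanishes on the empty set and increases by $0$ or $1$ when a point is added. If $\rho(T\cup z)=\rho(T)$, then $T\subseteq F$ implies $z\in F$ almost surely, so adding $z$ does not increase $\rho$ on any superset of $T$ either.

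It follows that $\rho$ is the rank function of a matroid of rank $n$, which lies in $\mathcal M_q$. It is simple because pairs have $a=q^{-2}$. Its size contradicts Lemma~\ref{lem:matroid}, and the claim is proved.
\end{IEEEproof}

\begin{theorem}
\label{thm:poisson}
Suppose that $q$ is not a prime power, and consider any sequence of codes with minimal mean list size. For every integer $s$, the number $N_s-1$ of wrong candidates converges in distribution to a Poisson variable of mean $q^{-s}$. Consequently,
\[
\liminf_{K\to\infty}\bar o\geq\oran_q>1-1/e.
\]
\end{theorem}
\begin{IEEEproof}
It suffices to identify the law of $|S^s|$ for each chain given by Lemma~\ref{lem:limit}. Put $m_s=q^s\E[|S^s|-1]$. Property (ii) and Jensen's inequality give $m_s\geq1-q^s$. For a finite $S^s$, admissibility gives
\begin{equation}
\E\bigl[|S^{s+1}|-1\bigm|S^s\bigr]=\frac1{|S^s|}\sum_{x\neq y}c(x,y)\geq\frac{|S^s|-1}{q},
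\label{eq:mean}
\end{equation}
where the sum is over ordered pairs in $S^s$. Thus $m_s$ is nondecreasing in $s$, and letting $s\to-\infty$ shows that $m_s\geq1$ for all $s$. This part applies to every code, and with Fatou's lemma it proves the assertion that follows Definition~\ref{def:minimal}.

The hypothesis and Fatou's lemma give $m_0\leq1$. Hence $m_s=1$ for all $s\leq0$. In particular, the chain is finite, and equality in \eqref{eq:mean} shows that $c(x,y)=1/q$ for all pairs in $S^{-J}$, for every $J\geq1$. The variable $U=q^{-J}|S^{-J}|$ satisfies $\E[U+1/U]\leq2+q^{-J}$, so it tends to $1$ in probability as $J\to\infty$.

Now $S^s$ is reached from $S^{-J}$ in $t=J+s$ steps, and $|S^{-J}|/q^t\to q^{-s}$ in probability. Proposition~\ref{pro:poisson} holds for every sequence of models, so we may apply it conditionally on $S^{-J}$ and let $J\to\infty$. It shows that $|S^s|-1$ is Poisson with mean $q^{-s}$. Then $o_\infty=\oran_q$, and property (iv) completes the proof.
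\end{IEEEproof}

\begin{corollary}
\label{cor:universal}
If $q$ is not a prime power, every sequence of universal fountain codes has
\[
\bar d=\frac{K+\oran_q+o(1)}{1-\varepsilon}.
\]
\end{corollary}
\begin{IEEEproof}
The bounds $\Pr(N_s>1)\leq q^{-s}$ and \eqref{eq:kraft} permit dominated convergence in \eqref{eq:overhead}.
\end{IEEEproof}

\begin{remark}
\label{rem:product}
Neither hypothesis of Theorem~\ref{thm:poisson} can be omitted. For every prime power $q$, RLNC is a universal fountain code whose list sizes are powers of $q$. The Poisson law is therefore forced exactly when no field of size $q$ exists. If $q=q_1\cdots q_k$ is a product of coprime prime powers, one can run independent RLNC over each $\mathbb F_{q_i}$. This gives
\begin{equation}
o_q^*\leq\olin_{q_1}+\dots+\olin_{q_k},
\label{eq:product}
\end{equation}
which can be small, but the mean number of wrong candidates $\E[N_0-1]$ then tends to $2^k-1$.
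\end{remark}

\section{Unrestricted Codes}
\label{sec:general}

We now remove the assumption on the mean list size. By Lemma~\ref{lem:limit}, lower bounds on the delay follow from lower bounds on $\Phi$ for admissible models. Apply that lemma to a sequence of codes whose overheads tend to $o_q^*$. The resulting chain has $o_\infty\leq o_q^*\leq\oran_q$, so that $|S^s|$ and $\Phi(S^s)$ are almost surely finite. This chain is used throughout the section.

\begin{theorem}
\label{thm:all}
For every $q\geq2$, we have $o_q^*\geq1/(q-1)$.
\end{theorem}
\begin{IEEEproof}
Put $\gamma=q/(q-1)$. We show that every admissible model of size $N\geq0$ satisfies
\begin{equation}
\Phi(S)\geq jN+\gamma^2(N-q^j)\qquad\text{for all integers }j\geq0.
\label{eq:linearbound}
\end{equation}
We may assume that $\Phi(S)<\infty$. For $N\leq1$ the right-hand side is not positive. For $N\geq2$, recursion \eqref{eq:recursion} turns the bound for $j$ into the bound for $j+1$. It remains to prove that $\Phi(S)\geq\gamma^2(N-1)$, which we do by induction on $N$.

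A given rival of a point survives $t$ maps with probability at least $q^{-t}$. Hence $\Phi(S)\geq\gamma N$ for $N\geq2$, which settles the case $N\leq q$. If $\pi_0$ is the probability that $f$ is constant on $S$, then \eqref{eq:recursion} gives
\[
\Phi(S)=\frac N{1-\pi_0}+\E\Bigl[\sum_b\Phi(S_b)\Bigm|f\text{ is not constant}\Bigr].
\]
For $N\geq q+2$ we obtain $\Phi(S)\geq N+\gamma^2(N-q)\geq\gamma^2(N-1)$, because $\gamma^2(q-1)\leq q+2$. For $N=q+1$, some part has at least two points, so $\Phi(S)\geq(q+1)/(1-\pi_0)+2\gamma$. This is at least $\gamma^2q$ when $q\geq3$. When $q=2$ and $N=3$, the expected number of unordered pairs on which $f$ agrees is $1+2\pi_0\geq3/2$. Hence $\pi_0\geq1/4$ and $\Phi(S)\geq8=\gamma^2q$.

Apply \eqref{eq:linearbound} to $S^{-J}$ with $j=J-1$. Property (ii) of Lemma~\ref{lem:limit} gives
\[
\E\frac{\Phi(S^{-J})}{|S^{-J}|}\geq J-1+\gamma^2\Bigl(1-\frac1q\Bigr)=J+\frac1{q-1},
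\]
and the result follows from property (iv).
\end{IEEEproof}

Theorem~\ref{thm:all} accounts for the first term of \eqref{eq:olin}. For large $q$ we can account for all of them. From now on, $\log$ denotes the logarithm to base $q$. For real $n\geq1$, define
\begin{equation}
V(n)=\log n+\olin_q-\sum_{i\geq1}\frac1{nq^i-1}.
\label{eq:V}
\end{equation}
Then $V(q^j)$ is the expected number of packets that RLNC needs to resolve a list of size $q^j$.

Given a splitting model $X$ and independent maps $f_1,f_2,\ldots$ drawn from $\mu$, a \emph{node of depth $t$} is a class with at least two points in the partition of $X$ by $(f_1,\dots,f_t)$. The nodes form a tree. For a function $G$ of subsets of $X$, let $\tot G$ be the expected sum of $G(S)$ over all nodes $S$ of all depths. For example, $\Phi(X)=\tot{|S|}$.

\begin{proposition}
\label{pro:large}
There is an absolute constant $q_0$ such that, for $q\geq q_0$, each admissible model $S$ can be assigned a cost $\kappa(S)\geq0$, equal to zero on singletons, with the following properties. Let $X$ be admissible, with $|X|=M\geq2$ and $\Phi(X)<\infty$. Then
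\begin{equation}
\Phi(X)\geq MV(M)+\tfrac12\tot\kappa-O_q(M/\log M).
\label{eq:large}
\end{equation}
Furthermore, if $\tot\kappa=0$, then $c(x,y)=1/q$ for all $x\neq y$, and every map in the support of $\mu$ either is constant or has $q$ equal parts on each set that is a node with positive probability.
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}
\label{thm:large}
Let $q\geq q_0$. Then $o_q^*\geq\olin_q$, with equality if and only if $q$ is a prime power.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:limit}(ii), $\E\log|S^{-J}|\geq J$, and $|S^{-J}|\to\infty$ in probability. Apply \eqref{eq:large} to $S^{-J}$, divide by its size, take expectations and let $J\to\infty$. This gives
\[
o_q^*\geq o_\infty\geq\olin_q+\frac12\sum_{s\in\mathbb Z}\E\frac{\kappa(S^s)}{|S^s|}.
\]
If $q$ is a prime power, RLNC shows that $o_q^*=\olin_q$.

Conversely, suppose that $o_q^*=\olin_q$. Then $S^{-3}$ almost surely has $\tot\kappa=0$, and it has at least $q^3$ points with positive probability. Its splits are constant or equal, so its size is a power of $q$. Passing to a node, we obtain a model $X$ with exactly $q^3$ points and $\tot\kappa=0$. Call its possible nodes of sizes $q$ and $q^2$ \emph{lines} and \emph{planes}.

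Counting the pairs on which $f$ agrees, with $c\equiv1/q$, shows that $f$ is constant on a node of size $N$ with probability exactly $1/N$. A subset of that node on which $f$ is constant with greater probability must lie in a part of some equal split. Hence every pair of points lies in a plane, and every pair in a plane lies on a line inside that plane.

Let $L$ be a line and $x\notin L$. Each map is constant or bijective on $L$, so
\[
1=\sum_{y\in L}c(x,y)=\Bigl(1-\frac1q\Bigr)+q\Pr(f\text{ is constant on }L\cup x).
\]
The last probability is therefore $q^{-2}$. It follows that $L\cup x$ lies in a plane. It also follows that distinct lines share at most one point, since a map that is constant on one of them would otherwise be constant on both.

Thus any two points lie on a unique line. Each plane has $q^2$ points and lines of size $q$, so it is an affine plane of order $q$. For $q\geq3$, such a plane is generated by any three of its noncollinear points. Buekenhout's theorem \cite{Bue69} states that a linear space with at least four points on each line, in which any three noncollinear points generate an affine plane, is an affine space. Since $X$ is not a single plane, this affine space has dimension at least three and is coordinatized by a division ring. That ring has $q$ elements, so $q$ is a prime power.
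\end{IEEEproof}

\begin{remark}
For prime powers $q\geq q_0$, the minimum average blocklength of a zero-error stop-feedback code with $q^K$ messages is thus $(K+\olin_q+o(1))/(1-\varepsilon)$. The value of $q_0$ produced by the Appendix is very large and has not been optimized. For other alphabet sizes $q\geq q_0$, the proof gives no estimate of the positive difference $o_q^*-\olin_q$.
\end{remark}

\section{Numerical Results}
\label{sec:numerical}

Table~\ref{tab:values} evaluates the bound of Theorem~\ref{thm:all} and the series \eqref{eq:olin} and \eqref{eq:oran}. It does not rely on Theorem~\ref{thm:large}.

\begin{table}[h]
\centering
\caption{Limiting reception overheads}
\label{tab:values}
\begin{tabular}{lcccccccc}
\hline
$q$ & 2 & 3 & 4 & 5 & 6 & 7 & 255 & 256\\
\hline
Lower bound for all codes & 1.000 & 0.500 & 0.333 & 0.250 & 0.200 & 0.167 & 0.00394 & 0.00392\\
RLNC, $\olin_q$ & 1.607 & 0.682 & 0.421 & 0.302 & -- & 0.191 & -- & 0.00394\\
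Independent symbols, $\oran_q$ & 1.333 & 1.026 & 0.916 & 0.856 & 0.816 & 0.788 & 0.636 & 0.636\\
\hline
\end{tabular}
\end{table}

By Corollary~\ref{cor:universal}, the entries of the last row for $q=6$ and $q=255$ apply to every universal fountain code. Within that class, removing one symbol from an alphabet of size $256$ multiplies the best overhead by about $160$. For $q=256$, no code improves on the limiting overhead of RLNC by as much as $0.4\%$. For $q=2$, a receiver needs at least $1-o(1)$ extra packets on average under any code, whereas full feedback would allow it to need none.

\section{Conclusions and Future Directions}
\label{sec:conclusion}

The small decoding delay of RLNC depends on the arithmetic of the alphabet size. Among codes with minimal mean list size, the Poisson behavior of an unstructured code can be avoided exactly when a field of size $q$ exists. Among all codes, the limiting overhead is at least $1/(q-1)$. For large $q$ it is at least $\olin_q$, and reaching that value requires a field.

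The exact value of $o_q^*$ remains open for small $q$. Natural candidates are $\oran_2$ for $q=2$ and $\olin_q$ for prime powers $q\geq3$. For the remaining alphabets, it would be interesting to know whether the smaller of $\oran_q$ and the bound \eqref{eq:product} is always optimal up to a constant factor. This would require extending Proposition~\ref{pro:poisson} to models in which some pairs of messages agree with probability greater than $1/q$.

\appendix[Proof of Proposition~\ref{pro:large}]

Throughout, $q$ is sufficiently large, $\ell=\ln q$ and $H=q^{5/4}$. The notation $\lesssim$ hides absolute constants.

Consider a set $S\subseteq X$ of size $N\geq2$ and a map $f$ with part sizes $n_b$ on $S$. Put $m=N/q$ and $t_b=n_b/m$. The split is \emph{heavy} if some part has more than $N/2$ points, and \emph{light} otherwise. In a heavy split, the points outside the largest part are \emph{strays}. Their number is $\nu(S,f)$, and $\nu(S,f)=0$ for light splits. Let $\pi(S)$ be the probability of a heavy split.

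Define the residual and the slack by
\begin{align}
r(S,f)&=\sum_{b:\,n_b>0}n_b\left[\frac q{q-1}\cdot\frac{N-n_b}{N-1}-V(N)+V(n_b)\right],\label{eq:r}\\
\sigma(S)&=\frac q{(q-1)(N-1)}\sum_{x\neq y\in S}\Bigl(c(x,y)-\frac1q\Bigr)\geq0,\nonumber
\end{align}
where pairs are ordered. The cost is $\kappa(S)=\sigma(S)+\E r^+(S,f)$, where $r^\pm=\max(\pm r,0)$. We have $\E r+\sigma=N-NV(N)+\E\sum_bn_bV(n_b)$ and $V(1)=0$. Summing over the nodes gives
\begin{equation}
\Phi(X)-MV(M)=\tot\kappa-\tot{\E r^-}.
\label{eq:telescope}
\end{equation}
All such sums are finite, since the expected number of nodes is at most $\Phi(X)$.

We shall see that only strays can make $r$ negative. We then transfer the strays to nodes of size $q$, and use the exchangeability of the maps to bound them there by the cost.

For a function $G\geq0$, let $G^*(S)$ be the expected sum of $G$ over $S$ and those of its descendant nodes that are reached by light splits only. A light split at least halves the size. Hence, for any weight $w\geq0$,
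\begin{equation}
\tot{w(N)\,G^*}\leq\tot G\sum_{i\geq1}\ \sup_{2^i\leq N<2^{i+1}}w(N).
\label{eq:dyadic}
\end{equation}

\subsection{A Single Split}

\begin{lemma}
\label{lem:split}
The residual has the following properties.
\begin{enumerate}[(a)]
\item If $N\leq q$, then $r\geq0$, and a light split has $r\geq\frac N2\log(q/N)$.
\item If $N=q$ and some part has size $n\geq q/4$, then $r\geq(q-n)/8$.
\item If $N\geq q$ and the split is light, then $r\geq\sum_b(n_b-m)^2/(2N)$. Moreover, the parts with $t_b\notin(1/2,2)$ have total size $\lesssim\ell r$.
\item If $N\geq q$, then $r\geq-2N/\ell$.
\item A heavy split has $r\geq-\nu\log N$. It has $r\geq0$ if $N\leq H$, and $r\geq\nu/4$ if $\nu>N/10$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $V(n)-\log n$ is increasing and concave, with values in $[0,1/\ell]$. Also, $V(q)=q/(q-1)$ and $V'(n)\leq2/(n\ell)$.

By concavity, $V(N)-V(n_b)\leq V(N)(N-n_b)/(N-1)$. For $N\leq q$, each bracket in \eqref{eq:r} is therefore at least $\log(q/N)\,(N-n_b)/(N-1)$. This proves (a). In (b), the given part contributes at least $n(q-n)(1/q-2/(n\ell))\geq(q-n)/8$, and the other terms are nonnegative.

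For (c) and (d), let $\psi(n)=\sum_{i\geq1}n/(nq^i-1)=\sum_{j\geq0}n^{-j}/(q^{j+1}-1)$ for $n\geq1$, and $\psi(0)=0$. Let $h(t)=t\ln t-t+1$. Using $q\psi(m)=\psi(N)+N/(N-1)$, we rewrite \eqref{eq:r} as a sum over all $q$ symbols:
\[
r=\sum_b\left[\frac m\ell h(t_b)-\frac N{N-1}\cdot\frac{m(t_b-1)^2}{q-1}+\psi(m)-\psi(n_b)\right].
\]
For $n,m\geq1$, put $y=1/n$ and $z=1/m$. The function $n^{-j}$ exceeds its tangent at $m$ by
\[
y^j-z^j-jz^{j-1}(y-z)+jz^{j-1}\frac{(y-z)^2}y\leq j^2\frac{(y-z)^2}y\leq j^2\Bigl(\frac nm-1\Bigr)^2.
\]
At $n=0$, $\psi$ lies below its tangent at $m$. As the $n_b$ have mean $m$, we get $\sum_b(\psi(n_b)-\psi(m))\leq2q^{-2}\sum_b(t_b-1)^2$, and so
\begin{equation}
r\geq m\sum_b\left[\frac{h(t_b)}\ell-\Bigl(1+\frac5q\Bigr)\frac{(t_b-1)^2}q\right].
\label{eq:rh}
\end{equation}
The ratio $h(t)/(t-1)^2$ is decreasing, and it is at least $(\ln T-1)/T$ for $t\leq T$ when $T\geq e$. Taking $T=q$ and using $\sum_b(t_b-1)^2\leq q^2$ proves (d). For a light split we can take $T=q/2$, and \eqref{eq:rh} gives
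\[
r\geq\frac m{3\ell}\sum_bh(t_b)\geq\frac m{2q}\sum_b(t_b-1)^2.
\]
Since $t\lesssim h(t)$ outside $(1/2,2)$, this proves (c).

In (e), the largest part contributes at least $\nu(1/2-2/\ell)$ to \eqref{eq:r}. Writing $p_b=n_b/N$ and summing over the other nonempty parts, we find that
\[
r\geq\sum n_b\left[\frac32-\frac3\ell-p_b-\log\frac1{p_b}\right],\qquad\frac1N\leq p_b\leq\frac12.
\]
Each bracket is at least $-\log N$. If $N\leq H$, each is nonnegative, by the convexity of $p+\log(1/p)$. Finally, let $\nu>N/10$, and let the largest of these parts contain a fraction $\theta$ of the strays. The average of $p_b$ over the strays is at most $\theta/2$. By the grouping rule for entropy, the average of $\log(1/p_b)$ is at most $\log10+\log2+1-\theta$. The average bracket is therefore at least $1/4$.
\end{IEEEproof}

We also need two bounds on the probability of a heavy split. Such a split has $\sum_b(t_b-1)^2\geq q(q-1)/5$ and $\sum_bn_b(n_b-1)\geq N(N-1)/4$. Moreover,
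\[
\sigma=\frac N{N-1}\left(\frac{N\,\E\sum_b(t_b-1)^2}{q(q-1)}-1\right).
\]
This identity and the definition of $\sigma$ give, respectively,
\begin{equation}
\pi\leq5(1+\sigma)/N\qquad\text{and}\qquad\sigma\geq N(\pi/4-1/q).
\label{eq:heavy}
\end{equation}

\begin{lemma}
\label{lem:round}
If $2\leq N<q$, then $\min(N,q-N)\lesssim\ell\kappa(S)$. If $q<N\leq H$, then $N-q\lesssim\ell\kappa^*(S)$.
\end{lemma}
\begin{IEEEproof}
If $\pi\geq1/2$, then $\sigma\geq N/9$ by \eqref{eq:heavy}. Otherwise the split is light with probability at least $1/2$, and the first assertion follows from Lemma~\ref{lem:split}(a). For the second, at least $N-q$ points lie in parts of size at least two. In a light split, the parts of size greater than $q/2\geq2m$ have total size $\lesssim\ell r$, by Lemma~\ref{lem:split}(c). The parts of size between $2$ and $q/2$ are covered by the first assertion.
\end{IEEEproof}

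\subsection{Transferring Strays to Nodes of Size $q$}

For a fixed map $f$, let $\nu_f(L)=\nu(L,f)$ if $|L|=q$, and $\nu_f(L)=0$ otherwise.

\begin{lemma}
\label{lem:transfer}
If $N>H$ and $f$ is heavy on $S$ with $\nu(S,f)\leq N/10$, then
\[
\nu(S,f)\lesssim\nu_f^*(S)+q(\ln N)\,\kappa^*(S).
\]
\end{lemma}
\begin{IEEEproof}
Let $D$ be the set of strays. For $T\subseteq S$, put $w(T)=|T\cap D|\,|T\setminus D|/|T|$, with $w(\emptyset)=0$. Let $T$ have size $n>H$, and split it by an independent map into parts $T_b$ of sizes $t_bn/q$. Each pair in $(T\cap D)\times(T\setminus D)$ stays together in a light split with probability at least $1/q-\pi(T)$. Therefore
\[
\E\Bigl[\sum_bt_bw(T_b);\text{ light}\Bigr]\geq(1-q\pi(T))\,w(T).
\]

Put $\theta=1/(20\log_2N)$. If $t_b\leq1+\theta$, then $(t_b-1)w(T_b)\leq\theta|T_b\cap D|$. Otherwise $(t_b-1)w(T_b)\leq(t_b-1)|T_b|\leq2n(t_b-1)^2/(q\theta)$, and these terms sum to at most $4qr/\theta$ by Lemma~\ref{lem:split}(c). Using \eqref{eq:heavy} for $\pi(T)$, we get
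\[
w(T)\leq\E\Bigl[\sum_bw(T_b);\text{ light}\Bigr]+\Bigl(\theta+\frac{5q}n\Bigr)|T\cap D|+\frac{5q}\theta\kappa(T).
\]

Iterate this inequality along light splits, stopping at sets of size at most $H$. For each stray, the coefficients $\theta+5q/n$ add up to at most $1/20+10q/H\leq1/10$. Since $w(S)\geq0.9|D|$,
\[
0.8|D|\leq\E\sum_{T\text{ terminal}}w(T)+\frac{5q}\theta\kappa^*(S).
\]

The terminal sets are disjoint, and singletons have $w=0$. Terminal sets of size $q$ with $|T\cap D|\geq q/2$ have $w(T)\leq|T\cap D|/2$, so they contribute at most $0.5|D|$. On the other terminal sets of size $q$, the map $f$ is heavy and $w(T)\leq|T\cap D|=\nu_f(T)$. For all remaining sizes, Lemma~\ref{lem:round} gives $w(T)\leq|T|\lesssim q\ell\kappa^*(T)$. The expected sum of $\kappa^*$ over the terminal sets is at most $\kappa^*(S)$, and the result follows.
\end{IEEEproof}

\subsection{Strays at Nodes of Size $q$}

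For $|L|=q$ and integers $1\leq k<q/2$, let $p_k(L)=\mu\{f:\nu(L,f)\geq k\}$. Put $p_k=0$ on sets of other sizes. Define
\[
Y=\sum_k\sqrt{p_k}\qquad\text{and}\qquad\Gamma=\tot{1\{N>H\}\,\E\nu}.
\]
The square root is the important feature of the next lemma. It allows us to control maps of very small probability.

\begin{lemma}
\label{lem:lines}
We have $\tot Y\lesssim\sqrt q\,\ell^3(\tot\kappa+\Gamma)+O_q(M/\log M)$.
\end{lemma}
\begin{IEEEproof}
Fix $k$. Call a set $L\subseteq X$ \emph{sound} if $|L|=q$ and $\kappa(L)\leq k/(400q)$. Lemma~\ref{lem:split}(b) gives $p_k\leq8\kappa/k$, so
\begin{equation}
k\sqrt{p_k(L)}\lesssim\sqrt q\,\kappa(L)\quad\text{if $L$ is not sound}.
\label{eq:unsound}
\end{equation}
Call a sound set $L\subseteq S$ \emph{overlapped in $S$} if some sound $L'\subseteq S$ satisfies $q/2<|L\cap L'|\leq q-k$. Let $Z$ be the expected number of nodes that are overlapped in their parent.

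\emph{Step 1: exchangeability.}
Put $u(L)=p_k(L)^{-1/2}$ if $L$ is sound and $p_k(L)>0$, and $u(L)=0$ otherwise. Fix $t\geq1$, and let $A$ run over the nodes of depth $t$ with $q/2<|A|\leq q-k$. For $i\leq t$, let $A_i$ be the class that contains $A$ when $f_i$ is omitted from $f_1,\dots,f_t$. Put $\alpha(A)=t^{-1}\sum_iu(A_i)$. Since the maps are exchangeable,
\[
\E\sum_A\alpha(A)=\E\sum_Au(A_t)=\E\sum_L\sqrt{p_k(L)},
\]
where $L$ runs over the sound nodes of depth $t-1$. Exchangeability and $2xy\leq x^2+y^2$ also give
\[
\E\sum_A\alpha(A)^2\leq\frac1t\E\sum_Au(A_t)^2+\E\sum_Au(A_t)^2\,1\{A_{t-1}\text{ is sound}\},
\]
where the last term is absent for $t=1$.

The sets $A_t$ and $A_{t-1}$ lie in the same node of depth $t-2$ and intersect in $A$. If both are sound, then $A_t$ is overlapped in its parent, and that property does not depend on $f_t$. Average over $f_t$ and use $u^2p_k\leq1$. The last term is then at most the expected number of overlapped nodes of depth $t-1$. The first term is at most $1/t$ times the expected number of sound nodes of that depth.

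By \eqref{eq:heavy}, a sound node has a nonconstant split with probability at least $1/2$. Nodes of size $q$ with nonconstant splits are disjoint, so the expected total number of sound nodes is at most $2M/q$. There are also at most $q^{t-1}$ nodes of depth $t-1$. Hence the first terms sum to $O_q(M/\log M)$ over all $t$.

By Lemma~\ref{lem:round}, the expected total number of nodes $A$ is $\lesssim\ell\tot\kappa/k$. Now use $\alpha\leq\sqrt q+\alpha^2/\sqrt q$, sum over $t$, and add \eqref{eq:unsound}. This gives
\begin{equation}
k\tot{\sqrt{p_k}}\lesssim\sqrt q\,\ell\tot\kappa+kZ/\sqrt q+O_q(M/\log M).
\label{eq:exchange}
\end{equation}

\emph{Step 2: overlapping sets tend to stay together.}
Let $L$ be sound. Admissibility gives $\E\sum_bn_b(n_b-1)\geq q-1$. Here $\sum_bn_b(n_b-1)=\sum_b(n_b-1)^2$, so by Lemma~\ref{lem:split}(c) light splits contribute at most $2q\kappa(L)\leq q/400$. Hence $\pi(L)\geq0.99/q$. By Lemma~\ref{lem:split}(b), the probability that a sound set has a part of size in $[q/4,\,q-k/10)$ is at most $80\kappa/k\leq0.2/q$.

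Suppose that $L$ is overlapped by $L'$. With probability at least $0.79/q$, a random map takes one value on all but at most $k/10$ points of $L$. It then takes that value on at least $q/4$ points of $L'$. Outside a further event of probability $0.2/q$, it takes it on all but at most $k/10$ points of $L'$.

Say that a part \emph{captures} $L$ if it has at least $q+k/2$ points, at least $0.9q$ of which lie in $L$. As $|L\cup L'|\geq q+k$, we have shown that a set overlapped in $S$ is captured by a part of $S$ with probability at least $1/(2q)$.

\emph{Step 3: counting overlapped nodes.}
Fix a set $S$ of size $N$ and a map $f$, and suppose that $z\geq1$ of its parts are overlapped in $S$. There are three cases.

If $N\leq H$, then $N\geq\max(q+k,qz)$. Hence $kz\leq N-q\lesssim\ell\kappa^*(S)$ by Lemma~\ref{lem:round}.

If $N\geq2q^2$, these parts have size at most $m/2$. Hence $kz\lesssim\ell r(S,f)$ if $f$ is light, and $kz\leq\nu(S,f)$ if $f$ is heavy.

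Let $H<N<2q^2$. If $\pi(S)\geq1/(4q)$, then $kz\leq N\lesssim q\sigma(S)$ by \eqref{eq:heavy}. Otherwise, split $S$ by an independent map. Each of the $z$ disjoint sets is captured in a light split with probability at least $1/(4q)$. A part $T$ that captures $j\geq1$ of them has $|T|-q\geq\max(k/2,\,0.9qj-q)\geq kj/2$. Therefore
\[
\frac{kz}{8q}\leq\E\Bigl[\sum_T(|T|-q)^+;\text{ light}\Bigr]\lesssim\ell\kappa^*(S).
\]
The last step uses Lemma~\ref{lem:split}(c) for parts larger than $H\geq2m$, and Lemma~\ref{lem:round} for the others.

Summing the three cases over the nodes, with \eqref{eq:dyadic} for $N<2q^2$, gives $kZ\lesssim q\ell^2\tot\kappa+\Gamma$. Substitute this into \eqref{eq:exchange}, divide by $k$ and sum over $k$.
\end{IEEEproof}

\subsection{Completion of the Proof}

Call a node \emph{regular} if $N>H$ and $\sigma<1$, and put
\[
\Delta=\tot{1\{\text{regular}\}\,(\log N)\,\E[\nu;\ \nu\leq N/10]}.
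\]
If $N>H$ and $\sigma\geq1$, then $\pi\leq10\sigma/N$ by \eqref{eq:heavy}. Hence $\E\nu\leq5\sigma$, and $\E r^-\leq20\sigma/\ell$ by Lemma~\ref{lem:split}(d). Together with parts (a), (c) and (e) of that lemma, this shows that
\begin{equation}
\Gamma\leq\Delta+5\tot\kappa\qquad\text{and}\qquad\tot{\E r^-}\leq\Delta+\frac{20}\ell\tot\kappa.
\label{eq:delta}
\end{equation}

A regular node $S$ has $\pi(S)\leq10/N$. For any set $L$, it follows that
\[
\E[\nu_f(L);\ f\text{ is heavy on }S]\leq\sum_k\min\bigl(p_k(L),10/N\bigr)\leq\sqrt{10/N}\;Y(L).
\]
Averaging Lemma~\ref{lem:transfer} over the maps to which it applies therefore gives
\[
\E[\nu;\ \nu\leq N/10]\lesssim\frac{Y^*(S)}{\sqrt N}+\frac{q\ln N}N\kappa^*(S).
\]
By \eqref{eq:dyadic}, Lemma~\ref{lem:lines} and \eqref{eq:delta},
\[
\Delta\lesssim\frac{\tot Y}{\sqrt H}+\frac{q\ell}H\tot\kappa\lesssim q^{-1/8}\ell^3\bigl(\tot\kappa+\Delta\bigr)+O_q(M/\log M).
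\]
For large $q$, this implies $\Delta\leq\tot\kappa/4+O_q(M/\log M)$. Equations \eqref{eq:telescope} and \eqref{eq:delta} now give \eqref{eq:large}.

Finally, suppose that $\tot\kappa=0$. Then $\sigma(X)=0$, so $c\equiv1/q$. On every possible node, every map in the support of $\mu$ has $r\leq0$. By Lemma~\ref{lem:round}, such a node has size $q$ or size greater than $H$. Its light splits are equal, by Lemma~\ref{lem:split}(c). The heavy splits of a node of size $q$ are constant, by Lemma~\ref{lem:split}(b). The heavy splits of a larger node have $\nu\leq N/10$ by Lemma~\ref{lem:split}(e), and then $\nu=0$ by Lemma~\ref{lem:transfer}. This proves the last assertion of Proposition~\ref{pro:large}.

\begin{thebibliography}{99}

\bibitem{Byers02}
J.~W. Byers, M.~Luby, and M.~Mitzenmacher, ``A digital fountain approach to asynchronous reliable multicast,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~20, no.~8, 2002.

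\bibitem{Ho06}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.

\bibitem{Lucani12}
D.~E. Lucani, M.~M\'edard, and M.~Stojanovic, ``On coding for delay---Network coding for time-division duplexing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012.

\bibitem{CT17}
I.~Chatzigeorgiou and A.~Tassi, ``Decoding delay performance of random linear network coding for broadcast,'' arXiv:1702.02850, 2017.

\bibitem{Gross26}
R.~Gross, Y.~Grunbaum, M.~Bertuzzo, E.~Yaakobi, and A.~Ravagnani, ``Optimal codes for the coverage depth problem and the performance of random codes,'' arXiv:2610.07370, 2026.

\bibitem{Kong26}
X.~Kong, O.~Elishco, C.~Wang, and T.~M. Duman, ``The coverage depth problem in distributed DNA data storage,'' arXiv:2610.02931, 2026.

\bibitem{PPV11}
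Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~4903--4925, 2011.

\bibitem{Devassy16}
R.~Devassy, G.~Durisi, B.~Lindqvist, W.~Yang, and M.~Dalai, ``Nonasymptotic coding-rate bounds for binary erasure channels with feedback,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2016, pp.~86--90, arXiv:1607.06837.

\bibitem{Yang23}
H.~Yang and R.~D. Wesel, ``Systematic transmission with fountain parity checks for erasure channels with stop feedback,'' arXiv:2307.14507, 2023.

\bibitem{Yavas26}
R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.

\bibitem{CW79}
J.~L. Carter and M.~N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol.~18, no.~2, pp.~143--154, 1979.

\bibitem{Alon99}
N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank, and G.~Tardos, ``Linear hash functions,'' \emph{J. ACM}, vol.~46, no.~5, pp.~667--683, 1999.

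\bibitem{GKW09}
J.~Geelen, J.~P.~S. Kung, and G.~Whittle, ``Growth rates of minor-closed classes of matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~99, no.~2, pp.~420--427, 2009.

\bibitem{Bue69}
F.~Buekenhout, ``Une caract\'erisation des espaces affins bas\'ee sur la notion de droite,'' \emph{Math. Z.}, vol.~111, pp.~367--371, 1969.

\bibitem{SA98}
J.~Simonis and A.~Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes Cryptogr.}, vol.~14, no.~2, pp.~179--197, 1998.

\bibitem{BB21}
M.~Bays and E.~Breuillard, ``Projective geometries arising from Elekes--Szab\'o problems,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~54, no.~3, 2021.

\bibitem{Knuth98}
D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd~ed. Addison-Wesley, 1998, Sec.~6.3.

\bibitem{Oxley11}
J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford Univ. Press, 2011.

\end{thebibliography}

\end{document}
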